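\documentclass[preprint,amsmath,amssymb]{revtex4-2}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mm}{\mathfrak m}
\newcommand{\stat}[2]{\par\medskip\noindent{\bf #1.} {\itshape #2}\par\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}

\title{Ginibre Universality at Unrestricted Volume for Large, Weakly
Coupled Gaussian Blocks in Dimension $d\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider non-Hermitian matrices with independent centred complex
Gaussian entries, describing $n$ orbitals at each site of a torus of side
$L$ in dimension $d\ge3$. The variance profile is positive and regular; it
may be any summable power law, a suitable stretched exponential or, for
$d\ge5$, an exponential. We prove that the local eigenvalue statistics
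approach those of the Ginibre ensemble as $n,L\to\infty$ with no relation
between $n$ and $L$, so that the thermodynamic limit may be taken first.
At the centre of the spectrum this holds for every such profile. At most
points of the bulk it holds up to an error that vanishes with the coupling
between sites.
\end{abstract}

\maketitle

Non-Hermitian random matrices model open and dissipative systems, and the
eigenvalues of a sufficiently well mixed system are expected to look
locally like those of the Ginibre ensemble \cite{gin}. For matrices with
independent, identically distributed complex entries this is a theorem
\cite{tv,mo}. A system extended in space, however, has matrix elements
whose variances decay with distance.

Shukla \cite{sh} proposed to treat all Gaussian ensembles with unequal
variances together, as stages of one evolution having the Ginibre ensemble
as a steady state. Numerical work along these lines shows a transition
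from Poisson to Ginibre statistics for decaying profiles \cite{as}. A basic
question is whether a short-range ensemble can stay near the Ginibre end
when its volume becomes infinite. In one dimension it does not. For a ring
of $L$ blocks of size $n$ with nearest-neighbour coupling, Han \cite{han}
proved Ginibre statistics when $L\ll n$ and Poisson statistics when
$L\gg n$; see \cite{ss} for characteristic polynomials. For Hermitian band
matrices in $d\ge3$, the resolvent method of \cite{dyyy} covers volumes
bounded by a power of the band width. We show here that in the
non-Hermitian problem, for $d\ge3$ and large $n$, no bound on the volume
is needed at the centre of the spectrum or, if the sites are weakly
coupled, in the bulk.

The diffusion equation of \cite{sh} is not used. We delete $k$ rows of
$X-z$ and follow the null space of the remaining rows as $z$ varies.
Ginibre statistics result if its velocity has the right size and is spread
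over many directions. The law of a null vector is a product of closed
forms, one for each row. Permuting the factors along random paths shows
that distant sites induce nearly proportional metrics on the null space.
An exact symmetry then isolates a well spread part of the velocity, and a
count of eigenvalues shows that almost nothing else is left. The paths are
a variant of the unpredictable paths of \cite{bpp,hm}. The idea of hiding
a missing point by shifting labels along such a path is due to Peres and
Sly \cite{ps}; related second moment arguments give long-range order in
\cite{amm,gs}.

Fix $d\ge3$. We call $s:\Z^d\to(0,\infty)$ \emph{admissible} if
$\sum_x s(x)=1$ and, for some $K<\infty$ and some $0<\beta\le1$ with
$\beta<(d-2)/2$,
\begin{equation}
s(x)\le e^{K|x-y|^\beta}s(y)\qquad\text{for all }x,y. \label{har}
\end{equation}
Examples, up to normalization, are $(1+|x|)^{-\alpha}$ for any $\alpha>d$,
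the function $e^{-|x|^\beta}$, and either of these plus any positive
multiple of $\delta_0$. The \emph{coupling} is $g=1-s(0)$. Let
$\Lambda=(\Z/L\Z)^d$, $N=nL^d$ and $S_{xy}=\sum_{m\in\Z^d}s(x-y+Lm)$. The
matrix $X$ consists of $n\times n$ blocks $X_{xy}$, $x,y\in\Lambda$. Its
entries are independent centred circular complex Gaussians, of variance
$S_{xy}/n$ in $X_{xy}$. This is a non-Hermitian version of Wegner's
orbital model \cite{weg}.

Let $\lambda_i$ be the eigenvalues of $X$, and $\mathcal L_z$ the law of
$\sum_i\delta_{\sqrt N(\lambda_i-z)}$. Let Gin be the law of the
determinantal process with kernel
$\pi^{-1}\exp(\zeta\bar\zeta'-|\zeta|^2/2-|\zeta'|^2/2)$. Fix a bounded
metric inducing weak convergence of laws of point processes (for the vague
topology). Let $\mathcal D(r)$ be the distance from $\mathcal L_z$ to Gin,
averaged over the disc $|z|\le r$; for $r=0$ it is the distance at $z=0$.
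The bulk of the spectrum is the unit disc.

\stat{Theorem}{(i) For every admissible $s$, $\mathcal D(r)\to0$ whenever
$n\to\infty$, $L\to\infty$ and $r\to0$, at arbitrary relative rates. In
particular $\mathcal L_0\to{\rm Gin}$ as $n,L\to\infty$.

(ii) For every $\varepsilon>0$ there is $g_0>0$ with the following
property. For each admissible $s$ with $g\le g_0$ there is $n_0$ such that
$\mathcal D(1)\le\varepsilon$ for all $n\ge n_0$ and all $L\ge n_0$.}

In (ii) one may thus fix the profile and the number of orbitals and let the
volume diverge. We do not prove that the error is exactly zero at fixed
$n$, or at fixed $g$ away from the centre.

Both parts are proved along a sequence of parameters. In case (i), $s$ is
fixed. If (ii) failed, there would be a fixed $r<1$ and profiles with
$g\to0$, each having $\mathcal D(r)>\varepsilon/2$ for arbitrarily large
$\min(n,L)$. In case (ii) we may therefore choose $n$ and $L$ last and as
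large as we wish. In both cases there is a fixed $\theta<1$ such that
$|z|^2\le\theta s(0)$ at all points considered. Put
\[
s_0=S_{xx}\ge s(0),\qquad \rho^2=|z|^2/s_0\le\theta .
\]
We use auxiliary parameters $k\to\infty$ and $\epsilon\to0$. In case (i)
they vary slowly enough, and in case (ii) $n,L$ are large enough, that any
error vanishing as $n,L\to\infty$ at fixed $s,k,\epsilon$ is $o(1)$.
Constants $c,C$ may depend on $d,s,\theta$, but not on $n,L,z$. For an
operator, $\|\cdot\|$ is the Hilbert--Schmidt norm.

Rows are regarded as linear functionals on $\C^N$. For $v=(v_x)$, a row of
$X$ at site $x$ has variance
\[
Q_x(v)=\sum_yS_{xy}u_y(v),\qquad u_y(v)=\|v_y\|^2/n .
\]
Fix a site $o$ and a point $z_0$, and write $z=z_0+\zeta/\sqrt N$. We first
produce $k$ rows of $X-z$ that are almost centred. Split $X_{oo}=X'+X''$
into independent Gaussian parts, the entries of $X'$ having variance $s'/n$
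with $s'=(1+\theta)s(0)/2$. By the local law for the singular values of a
Ginibre matrix shifted by a bulk point \cite{byy,aek}, with probability
tending to one uniformly in $z_0$, the matrix $X'-z_0$ has at least $k$
singular values below $n^{-3/4}$. Also $\|X'\|_\op\le3$ with probability
tending to one. We condition on such an $X'$; all estimates will be uniform
in it.

Express block row $o$ of $X-z$ in the left singular basis of $X'-z_0$, and
call the resulting matrix $Y$. Its rows are independent. Those at $o$ have
variance
\[
Q_*=Q_o-s'u_o,\qquad \tfrac12(1-\theta)Q_o\le Q_*\le Q_o ,
\]
and their means form a matrix of operator norm at most $4$, supported on
the columns at $o$. From now on $\C^N$ carries the inner product $Q_*$. Let
$\mathcal R$ be the $k$ rows belonging to the smallest singular values.
They form a standard Gaussian map $\C^N\to\C^k$ plus a mean of operator
norm at most
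\begin{equation}
C(n^{-1/4}+|\zeta|L^{-d/2}). \label{mean}
\end{equation}
Let $V(\zeta)$ be the null space of the other rows. A drop in rank has
complex codimension $k+1$, so almost surely $V$ is a holomorphic curve of
$k$-planes. The rescaled eigenvalues are the zeros of
$\det(Y_{\mathcal R}|_{V(\zeta)})$. The velocity $D(\zeta):V\to V^\perp$
sends the value of a holomorphic section $v$ to the component of
$\partial_\zeta v$ in $V^\perp$. If $F$ is a holomorphic frame of $V$, then
$\|D\|^2=\partial_\zeta\partial_{\bar\zeta}\log\det F^*F$.

\stat{Lemma 1}{Consider deterministic curves $V$ such that, for every $R$,
\begin{equation}
\int_{|\zeta|<R}\Big(\big|\|D\|^2-1\big|+\|D\|_\op^2\Big)d^2\zeta\to0 .
\label{crit}
\end{equation}
Then the zeros of $\det(Y_{\mathcal R}|_{V(\zeta)})$ converge in law to
{\rm Gin}.}

\pf Where $V$ is the graph of a holomorphic $B$ over a fixed $k$-plane, $D$
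has the singular values of $(1+BB^*)^{-1/2}B'(1+B^*B)^{-1/2}$. Let
$\zeta_*$ maximize $(R-|\zeta|)\|D\|_\op$ on $|\zeta|\le R$, and put
$M=\|D(\zeta_*)\|_\op$, $b=(R-|\zeta_*|)/2$. On the disc about $\zeta_*$ of
radius $b'=\min(b,c/M)$ we have $\|D\|_\op\le2M$. For a small absolute
constant $c$, $V$ is a graph over $V(\zeta_*)$ there, with $\|B\|_\op\le1$.
Subharmonicity of $\|B'\|_\op^2$ gives
$(Mb')^2\le C\int\|D\|_\op^2\to0$. Hence $Mb\to0$, and $\|D\|_\op\to0$
locally uniformly.

On each fixed disc, therefore, $V$ is the graph over $V(0)$ of
$B=\sum_{p\ge1}B_p\zeta^p$, with $\|B\|_\op\to0$. By (\ref{crit}),
$\sum_pp\|B_p\|^2R^{2p}\to R^2$ for every $R$. Comparing two radii gives
\begin{equation}
\|B_1\|\to1,\qquad\|B_1\|_\op\to0,\qquad
\sup_{|\zeta|\le R}\|B-\zeta B_1\|\to0. \label{B}
\end{equation}
By (\ref{mean}), the determinant is a constant multiple of $f+o(1)$,
locally uniformly in probability, where $f=\det(1+G_0^{-1}G_1B)$ and
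$G_0,G_1$ are independent standard Gaussian matrices. Let
$t_1\ge\dots\ge t_k$ be the singular values of $(\sqrt kG_0)^{-1}$, and let
$H$ be an independent Haar unitary. In law,
\[
f=\sum_{I\subset\{1,\dots,k\}}\Big(\prod_{j\in I}t_j\Big)\det\Gamma_{II},
\qquad\Gamma=\sqrt k\,G_1BH .
\]
Given $t$, the terms are orthogonal. With $m=|I|$ and $e_m$ the elementary
symmetric function,
\[
\E|\det\Gamma_{II}|^2=m!\,k^me_m(B^*B)\Big/\binom km\le m^m\|B\|^{2m}.
\]
Delete $p$ columns of $G_0$ and use interlacing and the mean of an inverse
Wishart matrix. This gives $\E\sum_{j>p}t_j^2\le1/p$. Since $t_1^{-2}$ is a
standard exponential variable, H\"older's inequality on dyadic blocks shows
that $T=\sum t_j^{3/2}$ is tight. Moreover $e_m(t^2)\le(T^m/m!)^{4/3}$.
Thus $f$ is tight as an analytic function, and the terms with
$I\not\subset\{1,\dots,p\}$ are uniformly negligible as $p\to\infty$.

For fixed $p$, (\ref{B}) shows that the $p\times p$ corner of
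$kH^*B_1^*B_1H$ tends to the identity in probability, and that the corner
of $\Gamma$ tends to $\zeta$ times a standard Gaussian matrix independent
of $t$. The law of $f$ is therefore asymptotically the same as for
$B=\zeta k^{-1/2}I_k$. For that choice the zeros form the rescaled
spherical ensemble. It is determinantal, with kernel
$(1+\zeta\bar\zeta'/k)^{k-1}$ and weight
$\pi^{-1}(1+|\zeta|^2/k)^{-k-1}$ \cite{kr}, and so tends to Gin. Since
$f(0)=1$, Hurwitz's theorem completes the proof.\epf

To verify (\ref{crit}) we describe null spaces by differential forms on
projective space, as in \cite{ek,sz}. Write
$dd^c=\frac i{2\pi}\partial\bar\partial$, and identify a $(1,1)$-form with a
Hermitian form on tangent vectors $\xi$ (mod $v$). For positive definite
$Q$, the form $\omega=dd^c\log Q$ is $\omega(\xi)=\min_cQ(\xi-cv)/Q(v)$.
Writing $\omega_x$ for the form of $Q_x$, we get from (\ref{har})
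\begin{equation}
Q_x\le e^{K|x-y|^\beta}Q_y,\qquad\omega_x\le e^{2K|x-y|^\beta}\omega_y .
\label{cmp}
\end{equation}
We treat $*$ as an extra site located at $o$; then (\ref{cmp}) holds for it
up to a constant. If $Q'\ge0$ is another Hermitian form and $a=Q'/Q$, a
second order expansion gives
\begin{equation}
dd^ca=\mm-a\omega,\qquad da\wedge d^ca\le a\,\mm,\qquad
\mm(\xi)=Q'(\xi)/Q(v)\quad(\xi\perp_Qv), \label{dda}
\end{equation}
with equality in the middle if $Q'$ has rank one.

Call a smooth $(p,p)$-form \emph{positive} if at each point it is a
nonnegative combination of products of semipositive $(1,1)$-forms.
Inequalities between forms have this meaning. Call a positive form
\emph{normalized} if it is closed and cohomologous to $\omega^p$. Products
of normalized forms are normalized, and a normalized form of top degree is
a probability measure.

A Gaussian row $Y_j$ with variance $Q$ and $a_j=|\E Y_jv|^2/Q(v)$ satisfies
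\begin{equation}
\E\log|Y_jv|^2=\log Q(v)+\int_0^{a_j}\frac{1-e^{-t}}t\,dt+\text{const}.
\label{ein}
\end{equation}
By the Poincar\'e--Lelong formula, the mean current of integration over its
kernel is $dd^c$ of (\ref{ein}), namely
$\varphi_j=e^{-a_j}(\omega+\mm_j)$. Applying this one row at a time, the
mean current of the null space of independent rows is
$\bigwedge\varphi_j$. Take $m$ rows with the same variance, and put
$a=\sum a_j$, $\mm=\sum\mm_j$. Since $\mm_j\wedge\mm_j=0$,
\begin{equation}
\bigwedge_j\varphi_j=e^{-a}\sum_{p=0}^m\frac{\mm^p}{p!}\wedge\omega^{m-p}
=\int_a^\infty(\omega^\tau)^m\,\frac{\tau^me^{-\tau}}{m!}\,d\tau,
\qquad\omega^\tau=\omega+\frac{dd^ca}\tau . \label{mix}
\end{equation}
For the last equality, put $\tau=a+t$ and expand
$(\tau\omega^\tau)^m=(t\omega+\mm)^m$.

For $m\ge n-2$ rows of $X-z$ at a site $x$ we have $a\le\rho^2n$ and
$\mm\le\rho^2n\,\omega_x$. When $\tau\ge\tau_0:=(1+\theta)n/2$, the form
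$\omega_x^\tau$ is therefore normalized, and
$c\omega_x\le\omega_x^\tau\le2\omega_x$. The part of (\ref{mix}) with
$\tau<\tau_0$ is positive. It is also a difference of closed forms, so it
equals a normalized form times the probability that a Gamma$(m+1)$ variable
is below $\tau_0$. This probability is at most $e^{-cn}$. We may thus draw
independent Gamma variables $\tau_x$ and call $x$ \emph{good} if
$\tau_x\ge\tau_0$. The mean current of a null space is then an average of
forms of the following kind.

\stat{Proposition 2}{Suppose that $o$ is bad, and that the other sites are
bad independently, each with probability at most $e^{-cn}$. Let
$\Omega=\Theta\wedge\bigwedge_{x\ \rm good}A_x^{m_x}$ be a random form of
bidegree $(N-2,N-2)$, with $\Theta$ and $A_x$ normalized,
$c\omega_x\le A_x\le2\omega_x$ and $m_x\ge n/2$. For large $n$, all
$L\ge40$ and all $x,y\in\Lambda\cup\{*\}$,
\begin{equation}
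\E\|(\omega_x-\omega_y)\wedge\Omega\|_{\rm TV}\le\frac C{\sqrt n},\qquad
\E\int dh\wedge d^ch\wedge\Omega\le\frac C{\sqrt n},\quad
h=\log\frac{Q_x}{Q_y}. \label{key}
\end{equation}}

\pf We begin with the paths. Let $\ell=2^q$, with $2\le\ell\le L/20$. Let
$w_0,w_1,\dots$ be independent piecewise linear functions whose values at
the integers are independent and uniform on $[0,1]^{d-1}$. The function
\[
\mathcal N_q(t)=\sum_{p=0}^q2^{3p/4}w_p(t/2^p)
\]
is uniformly Lipschitz, and its coordinates are at most $3\ell$. Call a law
$\mathsf p$ \emph{$\ell$-spread near} $x=(x_1,x_\perp)\in\Z^d$ if it is the
law of $(t_1,\lfloor b_1+\mathcal N_q(t_1)\rfloor)$, where $t_1$ is a fixed
integer with $|t_1-x_1|\le\ell$, and $b_1$ is independent of $\mathcal N_q$,
has density at most $\ell^{1-d}$, and obeys
$|b_1-x_\perp|_\infty\le4\ell$. Let $\mathsf p_{x,\ell}$ be the case
$t_1=x_1$ with $b_1$ uniform on $x_\perp+[0,\ell]^{d-1}$. Then
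$\mathsf p_{x,2\ell}$ is also $\ell$-spread near $x$, and so is
$\mathsf p_{y,\ell}$ when $|y-x|_\infty\le\ell$.

Given such a $\mathsf p$, put $t_0=x_1-5\ell$, take an independent $b_0$
uniform on $x_\perp+[0,\ell]^{d-1}$, and define, for integers
$t_0\le t\le t_1$,
\[
\gamma_t=\Big(t,\Big\lfloor\frac{(t_1-t)b_0+(t-t_0)b_1}{t_1-t_0}
+\mathcal N_q(t)\Big\rfloor\Big).
\]
The steps are bounded, and all these paths lie in one box that embeds in
the torus. The endpoints are independent. The last has law $\mathsf p$. The
law of the first does not depend on $\mathsf p$, and its atoms are at most
$\ell^{1-d}\le1/4$.

The probability that $\gamma$ visits prescribed sites at times
$r_1<\dots<r_m$ is at most
\begin{equation}
C\ell^{1-d}\prod_{i=2}^mC(r_i-r_{i-1})^{-3(d-1)/4}. \label{pred}
\end{equation}
To see this, attach to $r_1$ one of $b_0,b_1$ whose coefficient at that
time is at least $1/2$. If $\Delta=r_i-r_{i-1}\ge8$, choose $p$ with
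$\Delta/16<2^p\le\Delta/8$, and attach to $r_i$ the value of $w_p$ at the
integer nearest $r_i/2^p$. Its coefficient is at least $2^{3p/4}/2$ at time
$r_i$, and is zero at $r_1,\dots,r_{i-1}$. Integrating the attached
variables in reverse order gives (\ref{pred}). Let $I$ be the number of
times at which two independent copies $\gamma,\gamma'$ coincide. Since
$3(d-1)/4>1$, summing (\ref{pred}) gives
\begin{equation}
\E(1+\delta)^I-1=\sum_{m\ge1}\delta^m\,\E\binom Im\le C\delta\ell^{2-d}
\qquad(0<\delta\le c). \label{eit}
\end{equation}

Now fix $\Omega$, the good sites and a site $y$, and put
$\mu=\omega_y\wedge\Omega$. If $\gamma$ starts at a good site, let
$\mu_\gamma$ be $\mu$ with one factor $A_{\gamma_{t_0}}$ replaced by
$\omega_{\gamma_{t_1}}$. The same product can be obtained in another way.
At each good site $\gamma_t$ with $t<t_1$, choose one of its factors
uniformly at random. Replace it by the form $A$ of the next such site, or
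by $\omega_{\gamma_{t_1}}$ if there is none. The result is $\mu_\gamma$
because $(1,1)$-forms commute.

In local coordinates, the density of a product of $N-1$ forms with matrices
$M_i$ is a constant times $\langle\Psi,\bigotimes M_i\,\Psi\rangle$, where
$\Psi$ is the antisymmetric tensor. A positive form of higher degree enters
as a positive semidefinite operator on its tensor factors. Apply the square
roots of all these operators to $\Psi$, obtaining a vector $\Phi$. Then
$\mu$ has density $\|\Phi\|^2$, and $\mu_\gamma$ has density
$\langle\Phi,\mathbf T\Phi\rangle$ with $\mathbf T=\bigotimes T_i$. Here
$T_i=M_i^{-1/2}M_i'M_i^{-1/2}$ if $M_i$ was replaced by $M_i'$, and $T_i=1$
otherwise. By (\ref{cmp}), the factor chosen at $\gamma_t$ has
$\|T_i\|_\op\le\kappa_t:=C^{1+j_t}$, where $j_t$ is the length of the run
of bad sites following $\gamma_t$. Set $\mathbf T=0$ and $\mu_\gamma=0$ if
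the start is bad.

Let $\mathbf E$ denote the average over paths and choices of factors. Put
$\nu=\mathbf E\mu_\gamma$, and let $w$ be its mass. By Cauchy--Schwarz, at
each point,
\[
\nu^2/\mu\le\|(\mathbf E\mathbf T)\Phi\|^2
=\mathbf E\langle\Phi,\mathbf T\mathbf T'\Phi\rangle ,
\]
where $\mathbf T'$ is an independent copy. The tensor factors of
$\mathbf T\mathbf T'$ are positive, except possibly those chosen by both
copies. Replace each of the latter by $\kappa_t\kappa_t'$ times the
identity; this bounds the modulus of the inner product. Apart from these
scalars, what remains is again the density of a product of normalized
forms, \emph{so its integral is exactly one}. At a common site the copies
choose the same factor with probability at most $2/n$. Consequently
\begin{equation}
\|\nu-w\mu\|_{\rm TV}^2\le\int\frac{\nu^2}\mu-w^2\le
\mathbf E\prod_{t<t_1:\ \gamma_t=\gamma_t'\ \rm good}
\Big(1+\frac{2\kappa_t\kappa_t'}n\Big)-1 . \label{chi}
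\end{equation}

Runs following distinct good sites of a path are disjoint. For a set $J$ of
times, the mean over bad sites of
$\prod_{t\in J}1_{\{\gamma_t\ \rm good\}}C^{2j_t}$ is thus at most
$C^2[\sum_{j\ge0}(C^2e^{-cn})^j+1]^{|J|}$, allowing for the site $o$.
Expand the product in (\ref{chi}), and use Cauchy--Schwarz and (\ref{eit}).
The mean of (\ref{chi}) is at most $C\ell^{2-d}/n$. By Chebyshev's
inequality, $w\ge1/2$ except with probability $Ce^{-cn}\ell^{1-d}$.

Let $\mathsf p,\mathsf p'$ both be $\ell$-spread near $x$, and let
$\omega_{\mathsf p}$ be the average of $\omega_y$ under $\mathsf p$. Use
paths ending in $\mathsf p$, and average $y$ under $\mathsf p'$. Since the
endpoints are independent, the averaged $\nu$ is symmetric in
$\mathsf p,\mathsf p'$. It is therefore close to both
$w\,\omega_{\mathsf p'}\wedge\Omega$ and $w\,\omega_{\mathsf p}\wedge\Omega$,
and
\begin{equation}
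\E\|(\omega_{\mathsf p}-\omega_{\mathsf p'})\wedge\Omega\|_{\rm TV}
\le Cn^{-1/2}\ell^{-(d-2)/2}. \label{tv}
\end{equation}
The same argument proves (\ref{tv}), with $\ell=1$, for two laws supported
within bounded distance of each other: use one-step paths from a fixed
nearby site other than $o$.

The function $h=\sum_y(\mathsf p(y)-\mathsf p'(y))\log Q_y$ obeys
$|h|\le C\ell^\beta$. Integration by parts gives
\[
\mathcal E(h):=\E\int dh\wedge d^ch\wedge\Omega
=-\E\int h\,(\omega_{\mathsf p}-\omega_{\mathsf p'})\wedge\Omega
\le Cn^{-1/2}\ell^{\beta-(d-2)/2}.
\]
Join $\delta_x$ to $\delta_y$ through
$\mathsf p_{x,2},\mathsf p_{x,4},\dots$, then through a bounded number of
steps at the largest scale, and then through
$\dots,\mathsf p_{y,4},\mathsf p_{y,2}$. As $\mathcal E^{1/2}$ is a
seminorm and $\beta<(d-2)/2$, summation gives (\ref{key}).\epf

The second bound has a direct geometric meaning. On a two-dimensional
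subspace let $\chi$ be the ratio of the largest to the smallest value of
$Q_x/Q_y$. On the corresponding projective line, $Q_x/Q_y$ is uniformly
distributed under $\omega_y$, and $Q_y/Q_x$ under $\omega_x$. Hence
\[
\int dh\wedge d^ch=\int h\,(\omega_y-\omega_x)
=\frac{\chi+1}{\chi-1}\log\chi-2,
\]
which is positive and increasing for $\chi>1$.

Let $V^+$ be the null space of the rows outside $\mathcal R$ after deleting
up to two more of them. Cut it down to dimension two by additional centred
rows of variance $Q_*$. The resulting plane is uniform in $V^+$. By
(\ref{mix}) and (\ref{key}), its ratio $\chi$ for the pair $Q_x,Q_*$ tends
to one in probability. If the ratio on $V^+$ exceeds $1+\delta$, then the
ratio on the plane exceeds $1+\delta/2$ with probability at least
$c(k,\delta)>0$. Indeed it suffices that the plane be close to the span of
the two extreme eigenvectors. We conclude that, in probability and
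uniformly in $x$,
\begin{equation}
Q_x=(1+o(1))\,c_xQ_*\quad\text{on }V^+,\qquad c_x=k^{-1}\tr(Q_x|_V).
\label{iso}
\end{equation}

We also need to know that a null vector varies little between nearby sites.
Let $\Omega_x$ be the form (\ref{mix}) of all $n$ rows of $X-z$ at $x$. In
the next lemma $v_o$ has $m_o+1$ coordinates, where $m_o=n-1$ or $n$; the
definitions of $u_x$ and $Q_x$ are unchanged.

\stat{Lemma 3}{Let $\mu=\Theta\wedge\bigwedge_{x\ne o}\Omega_x$, where
$\Theta$ is normalized and $\Theta\le C^n\omega_o^{m_o}$. If $v$ has law
$\mu$ and $x$ is uniform on $\Lambda$, then $u_x(v)/Q_x(v)\to1$ in
probability.}

By (\ref{mix}), the hypothesis holds for $m_o$ rows of variance $Q_*$ whose
means form a matrix of bounded operator norm on the columns at $o$.

\pf Put $m_x=n$ for $x\ne o$, $\mu_0=\bigwedge\omega_x^{m_x}$ and
$\mathcal S=\sum_x\log(Q_x/u_x)$. Work in the chart where one coordinate of
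$v_o$ equals $1$. As $dd^c\log Q\le(dd^cQ)/Q$, the Lebesgue density of
$\mu_0$ is at most $\prod_x(\pi Q_x)^{-m_x}$ times the permanent of the
matrix with entries $S_{xy}/n$ in blocks of size $m_x\times m_y$. Since $S$
is stochastic, this permanent is at most $\prod m_x!\,n^{-m_x}$. In polar
coordinates, the density of $(\log u_x)$ is consequently at most
\[
\prod_xm_x(u_x/Q_x)^{m_x}\le(Cn)^{|\Lambda|}e^{-(n-1)\mathcal S}.
\]
In this chart $u_o\ge1/n$. By unitary invariance within block $o$, the
event $u_o\le2$ has probability at least $1/2$ and is independent of the
variables $t_x=\log(u_x/u_o)$. For neighbours $x,y$ we have
$\log(Q_x/u_x)\ge(t_y-t_x)_+-C$. Integration along a spanning tree
therefore gives $\int e^{-\mathcal S}dt\le C^{|\Lambda|}$, and so
$\E_{\mu_0}e^{(n-2)\mathcal S}\le(Cn)^{2|\Lambda|}$.

Put $p_x=s_0u_x/Q_x\le1$. The first formula in (\ref{mix}) gives
$\Omega_x\le e^{n\rho^2(1-p_x)}\omega_x^n$. By Jensen's inequality,
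\[
\E_\mu\mathcal S\le\rho^2\sum_x\E_\mu(1-p_x)+o(|\Lambda|).
\]
In case (i), $\rho\to0$. Since $S$ is doubly stochastic, $\mathcal S$ is
the sum over $x$ of the relative entropy of $(S_{xy})_y$ with respect to
$(S_{xy}u_y/Q_x)_y$. Pinsker's inequality gives
$\mathcal S\ge2\sum(p_x-s_0)^2$, which suffices. In case (ii), use
$\mathcal S\ge\sum(1-p_x+\log s_0)$. The mean of $1-p_x$ is then at most
$|\log s_0|/(1-\theta)+o(1)$, and $s_0\to1$.\epf

These estimates bound the number of eigenvalues in centred discs, however
small. The next lemma concerns $X$ itself, without conditioning on $X'$.

\stat{Lemma 4}{For fixed $R$, uniformly in $0<r'\le r+R/\sqrt N$,
$$\E\#\{i:|\lambda_i|<r'\}\le(1+o(1))Nr'^2.$$}

\pf Take $z=r'$. By rotation invariance and Jensen's formula, the count is
the derivative of $\E\log|\det(X-z)|^2$ with respect to $\log|z|^2$.
Differentiate one row at a time using (\ref{ein}). The result is
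$\sum_j\int(1-e^{-a_j})\bigwedge_{l\ne j}\varphi_l$. Within block $x$, the
expansion that gave (\ref{mix}) also gives
\[
\sum_je^{-a_j}\bigwedge_{l\ne j}\varphi_l
=\E\big[(\tau-a)_+(\omega_x^\tau)^{n-1}\big],\qquad\tau\sim{\rm Gamma}(n).
\]
Here $\E\tau=n$ and $a=nr'^2u_x/Q_x\le\rho^2n$. For $\tau\ge\rho^2n$, the
form $\mu_x^\tau=(\omega_x^\tau)^{n-1}\wedge\bigwedge_{y\ne x}\Omega_y$ is
a probability measure. Block $x$ therefore contributes at most
\[
\rho^2n\,e^{-cn}+nr'^2\,\E\Big[1_{\{\tau\ge\tau_0\}}
\int\frac{u_x}{Q_x}\,d\mu_x^\tau\Big].
\]
As $u_x/Q_x\le1/s_0$, this proves case (ii).

In case (i), take $x\ne o$, expand the other sites by (\ref{mix}), and
discard the event $\tau_o<\tau_0$. Put
$\Omega=(\omega_x^\tau)^{n-1}\wedge(\omega_o^{\tau_o})^{n-1}\wedge\cdots$,
where the dots stand for the forms of the remaining sites. The measure in
question is $\omega_o^{\tau_o}\wedge\Omega\le2\omega_o\wedge\Omega$. By
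(\ref{key}), the right side is within $o(1)$, in mean total variation, of
$2\omega_x\wedge\Omega\le C\omega_x^\tau\wedge\Omega$. On $\tau\ge\tau_0$
the Gamma$(n)$ density is at most twice the Gamma$(n+1)$ density. The
average of the last form is thus at most a constant times a measure covered
by Lemma 3, and that measure does not depend on $x$. Hence the bounded
quantity $|u_x/Q_x-1|$ has mean $o(1)$ on average over $x$.\epf

We now return to $Y$ at a fixed $\zeta$ and examine $D$. For
$j\notin\mathcal R$ define $\xi_j\in V^\perp$ by $Y_i\xi_j=\delta_{ij}$ for
all $i\notin\mathcal R$. For $x\ne o$ let $\Xi_x:\C^n\to V^\perp$ have
columns $\xi_j$, $j$ at $x$, and let $J_x:V\to\C^n$ be $v\mapsto v_x$.
Differentiation of the equations defining $V$ gives
\begin{equation}
\sqrt ND=\sum_{x\ne o}\Xi_xJ_x+(\text{a term from }o). \label{D}
\end{equation}
Write $Y_{xx}=\sqrt{s_0}\,U_x\Sigma_xW_x^*$ with
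$\Sigma_x={\rm diag}(\sigma_j)$, giving each pair of singular vectors an
independent uniform common phase. Define probability weights
\[
\mathsf a_j=\frac{\|\Xi_xU_xe_j\|^2}{\|\Xi_x\|^2},\qquad
\mathsf b_l=\frac{\|e_l^*W_x^*J_x\|^2}{\|J_x\|^2}.
\]

\stat{Lemma 5}{For independent uniform $x,y\in\Lambda\setminus\{o\}$, the
following hold in probability.

(a) $\|\Xi_x\|^2\|J_x\|^2=n^2(1-|z|^2+o(1))$. Also
$\|\Xi_x^*\Xi_y\|=o(\|\Xi_x\|\|\Xi_y\|)$ and
$\|J_xJ_y^*\|=o(\|J_x\|\|J_y\|)$.

(b) $\sum_{|\sigma_j-\sigma_l|<\epsilon}\mathsf a_j\mathsf b_l\to0$,
provided in case (ii) that $\epsilon$ is chosen small enough in terms of
$s$.

(c) In case (ii), $\sum_j(\mathsf a_j+\mathsf b_j)\sigma_j^2\to0$.}

\pf Two observations are used repeatedly. First, the law of $Y$ is
invariant under conjugation by a unitary in any block other than $o$. A
coordinate vector in such a block may thus be replaced by an independent
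uniform unit vector. Second, let $F$ be the squared norm of a linear or
bilinear expression in such vectors, or in independent Gaussian vectors.
Its conditional $L^2$ norm is at most an absolute constant times its
conditional mean $M$. If $F$ tends to a constant in probability, then $M$
is tight by the Paley--Zygmund inequality, and $M$ tends to the same
constant by uniform integrability.

(a) A uniform direction in $V$ is obtained by adding $k-1$ centred rows of
variance $Q_*$. Lemma 3 and (\ref{iso}) give $\|J_x\|^2=(1+o(1))nkc_x$. Also
$\|J_x\|_\op^2\le(1+o(1))nc_x/s_0$, which proves the assertion on
$J_xJ_y^*$.

Choose rows $i$ at $x$ and $j$ at $y$. Divide the functionals with index
$i$ by $\sqrt{kc_x}$, and those with index $j$ by $\sqrt{kc_y}$. By the
first observation and the bounds just obtained, the Gram matrix of the
coordinate functionals $e_i^*,e_j^*$ on $V$ tends to the identity. Let
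$\mathsf E$ be their Gram matrix on the space $V^+$ obtained by deleting
rows $i,j$. The rows $X_i,X_j$ are independent of $V^+$. By (\ref{iso}),
and since $k\to\infty$, their restrictions are asymptotically orthonormal
and orthogonal to the span of $e_i^*,e_j^*$.

Up to factors $1+o(1)$ in the sense of quadratic forms, the Gram matrix of
$Y_i,Y_j$ on $V^+$ is therefore $1+|z|^2\mathsf E$. That of $e_i^*,e_j^*$
on their common kernel $V$ is
\[
b\mapsto\min_{c\in\C^2}\big[|c|^2+(b-zc)^*\mathsf E(b-zc)\big]
=b^*\mathsf E(1+|z|^2\mathsf E)^{-1}b .
\]
Thus $\mathsf E(1+|z|^2\mathsf E)^{-1}\to1$, and so
$(1+|z|^2\mathsf E)^{-1}=1-|z|^2+o(1)$. The vectors $\sqrt{kc_x}\,\xi_i$
and $\sqrt{kc_y}\,\xi_j$ form the basis of $V^+\ominus V$ dual to the two
normalized rows. Their Gram matrix is therefore $1-|z|^2+o(1)$ as well. The
two observations now give $\|\Xi_x\|^2=n(1-|z|^2+o(1))/(kc_x)$ and the
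assertion on $\Xi_x^*\Xi_y$.

(b) Divide the singular values into consecutive groups $I$ of size
$\lceil\sqrt\epsilon\,n\rceil$, the last possibly smaller. Their limiting
density is bounded for $\rho^2\le\theta$; see (\ref{glob}) below. For small
$\epsilon$, with probability tending to one, every interval of length
$2\epsilon$ meets at most two groups. It suffices to show that
$\max_I\sum_{l\in I}\mathsf b_l\to0$.

Condition on the rows at $x$ and work in their kernel. Put
\[
a(v)=\frac{s_0}{nQ_x(v)}\sum_{l\in I}|e_l^*W_x^*v_x|^2\le1 .
\]
The associated form $\mm\le\omega_x$ in (\ref{dda}) has rank at most $|I|$.
A direction uniform in $V$ for the metric $Q_x$ has law
$\E[\omega_x\wedge\Omega]$, where $\Omega$ includes $k-2$ further factors
$\omega_x$. Except with probability $e^{-cn}$, a neighbouring site supplies
a factor $A^n$ of $\Omega$ with $c\omega_x\le A\le C\omega_x$. If
$0\le\eta\le A$ has rank one, then
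\[
(n+1)\,\eta\wedge A^n=A^{n+1}-(A-\eta)^{n+1}\le A^{n+1}.
\]
Hence $\mm\wedge\Omega\le C\sqrt\epsilon\,\omega_x\wedge\Omega$. From
$\int dd^c(a^2)\wedge\Omega=0$ and (\ref{dda}),
\[
\int a^2\omega_x\wedge\Omega\le2\int a\,\mm\wedge\Omega
\le C\sqrt\epsilon\int a\,\omega_x\wedge\Omega .
\]
Thus $\E a^2\le C\epsilon+e^{-cn}$, and the sum over groups is at most
$C\sqrt\epsilon+o(1)$. By (\ref{iso}) and the estimate of $\|J_x\|$, the
mean of $a$ given $Y$ is $(1+o(1))s_0\sum_{l\in I}\mathsf b_l$, for all $I$
simultaneously. This proves (b).

(c) Let $v$ be a $Q_*$-uniform direction in $V$, viewed again as the null
vector of $N-1$ independent rows. For a row $j$ at $x$, let $X_j^{\rm off}$
be its part outside the diagonal block. Its variance is
$Q^{\rm off}=Q_x-s_0u_x$. Condition on the null plane $P$ of the other rows
and on $X_j|_P$; these determine $v$. By Gaussian regression,
\[
\E\big[\,|X_j^{\rm off}v|^2\;\big|\;P,X_j|_P\big]
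\le Q^{\rm off}(v)\,(1+2\Gamma),
\]
where $\Gamma$, the squared norm of $X_j|_P$ dual to $Q_x$, is a
Gamma$(2)$ variable. By Lemma 3, $Q^{\rm off}(v)/u_x(v)\to0$. Since
$(Y_{xx}v_x)_j=-X_j^{\rm off}v$, the two observations give first
$\|Y_{xx}v_x\|=o(\|v_x\|)$ and then $\|Y_{xx}J_x\|=o(\|J_x\|)$. This is the
assertion for $\mathsf b$.

For $\mathsf a$, replace $\mathcal R$ by $k+1$ independent centred rows of
variance $Q_*$. Let $w$ be the left null vector of the resulting
$(N+1)\times N$ matrix. The columns are independent, and the transposed
system is covered by Lemma 3 with $m_o=n$ and profile $s(-x)$. The same
argument gives $\|w_x^TY_{xx}\|=o(\|w_x\|)$. The coefficients of $w$ on the
new rows are determined by the restrictions of these rows to $V$, which are
independent of their restrictions to $V^\perp$. Hence $w_x^T$ is
proportional to $f\,\Xi_x$, for an independent standard Gaussian functional
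$f$ on $V^\perp$. It follows that $\|\Xi_xY_{xx}\|=o(\|\Xi_x\|)$.\epf

The source of independence in (\ref{D}) is an exact symmetry. Let $U$ and
$W$ be block diagonal, with blocks $U_x$ and $W_x$ for $x\ne o$ and the
identity at $o$, and put $\tilde Y=U^*YW$. The laws of the off-diagonal
blocks of $Y$ are invariant under these rotations. Consequently,
\emph{given $\tilde Y$, the overlaps $O_x=U_x^*W_x$ are independent}. Up to
a constant phase, each has density proportional to
\begin{equation}
e^{\mathcal A(O)},\qquad\mathcal A(O)=n\rho\,\tr\Sigma(O+O^*),
\label{bgw}
\end{equation}
with respect to Haar measure. This is the external field model of
\cite{bg}. We write $\langle\cdot\rangle$ for conditional expectation given
$\tilde Y$. The law (\ref{bgw}) is invariant under conjugation by diagonal
unitaries. Each off-diagonal entry of $O$ is therefore centred and
orthogonal to all other entries.

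We use the global law for $Z=G+\rho$, where $G$ is $n\times n$ Ginibre with
entry variance $1/n$ (see \cite{aek,ces}). For ${\rm Im}\,w>0$, in
probability,
\begin{equation}
\frac wn\tr(Z^*Z-w^2)^{-1}\to m,\qquad
\frac1n\tr Z(Z^*Z-w^2)^{-1}\to\frac{\rho m}{w+m}, \label{glob}
\end{equation}
where $m=m(w)$ is the Stieltjes transform solving
$-1/m=w+m-\rho^2/(w+m)$. Uniformly for $\rho^2\le\theta$, it is bounded and
extends analytically near $0$, with $m(0)=i\sqrt{1-\rho^2}$.

\stat{Lemma 6}{For each $\eta>0$ there is $\delta=\delta(\eta,\theta)>0$
with the following property. For fixed $\epsilon>0$, with probability
tending to one as $n\to\infty$, uniformly in $\rho^2\le\theta$,
\begin{equation}
\big|n(1-\rho^2)\langle|O_{jl}|^2\rangle-1\big|\le\eta,\qquad
n^2\langle|O_{jl}|^4\rangle\le C(\epsilon,\delta) \label{ov}
\end{equation}
for all $(j,l)\in\mathcal P$. Here $\mathcal P$ consists of the pairs with
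$|\sigma_j-\sigma_l|\ge\epsilon$, restricted to
$\sigma_j,\sigma_l\le\delta$ if $\rho>\delta$.}

\pf Let $\mathsf L_{jl}$ and $\mathsf R_{jl}$ be the complexified invariant
vector fields with $\mathsf L_{jl}O=e_je_l^*O$ and
$\mathsf R_{jl}O=Oe_je_l^*$. Any linear combination $\mathsf Z$ of them
satisfies $\langle\mathsf ZF+F\,\mathsf Z\mathcal A\rangle=0$. We may
assume that $\|\Sigma\|_\op\le4$.

Suppose $\rho$ is small. On each coset of $SU(n)$ the Ricci curvature is of
order $n$, and the Hessian of $\mathcal A$ is $O(\rho n)$. By the
Bakry--\'Emery criterion \cite{agz}, a function with bounded Lipschitz
constant deviates from its mean on the coset by $O(n^{-1/2})$ in $L^4$.
This applies to the centred variables $O_{jl}$ and $(O\Sigma O)_{jl}$,
$j\ne l$. Integrate by parts with $\mathsf L_{ja}$ and
$F=O_{jl}\bar O_{al}$, and sum over $a$:
\[
n\langle|O_{jl}|^2\rangle
=1-n\rho\,\big\langle O_{jl}\overline{(O\Sigma O)_{jl}}\big\rangle
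=1+O(\rho).
\]
This proves (\ref{ov}) for $\rho\le\delta$.

For $\rho>\delta$ take
$\mathsf Z=\sigma_l\mathsf L_{jl}-\sigma_j\mathsf R_{jl}$. Then
\[
\mathsf Z\mathcal A=n\rho(\sigma_j^2-\sigma_l^2)\bar O_{jl},\qquad
\mathsf ZO_{jl}=\sigma_lO_{ll}-\sigma_jO_{jj},\qquad
\mathsf Z\bar O_{jl}=0 .
\]
Put $f_j=\sigma_j\langle O_{jj}\rangle$, a real number. The choices
$F=O_{jl}$ and $F=O_{jl}^2\bar O_{jl}$ give
\begin{equation}
n\langle|O_{jl}|^2\rangle=\frac{f_j-f_l}{\rho(\sigma_j^2-\sigma_l^2)},
\qquad
n^2\langle|O_{jl}|^4\rangle\le\frac2{\rho^2(\sigma_j-\sigma_l)^2}.
\label{sd}
\end{equation}
In particular $f_j$ is increasing in $\sigma_j$.

The traces in (\ref{glob}) are bounded, so their conditional expectations
converge too. Stieltjes inversion identifies the weak limits of
$n^{-1}\sum f_j\delta_{\sigma_j}$ and $n^{-1}\sum\delta_{\sigma_j}$. The
second has positive density near $0$, and the ratio of the densities there
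is
\[
f(\sigma)=\frac{\rho\sigma^2}{|\sigma+m(\sigma)|^2}.
\]
Monotonicity and $|f_j|\le\sigma_j$ upgrade weak convergence to
$\max_{\sigma_j\le\delta}|f_j-f(\sigma_j)|\to0$ in probability. Since
$|\sigma+m(\sigma)|^2$ is even and analytic near $0$, the first expression
in (\ref{sd}) equals $(1-\rho^2)^{-1}+O(\delta^2)+o(1)$ on $\mathcal P$.
Uniformity in $\rho$ follows by passing to convergent subsequences.\epf

\noindent{\it Proof of the Theorem.} Fix a small $\eta>0$. The matrix $W$
is unitary for $Q_*$. After conjugation by $W$, formula (\ref{D}) becomes
\[
\sqrt ND=\sum_{x\ne o}\tilde\Xi_xO_x\tilde J_x
+(\text{a function of }\tilde Y).
\]
Here $\tilde\Xi_x=W^*\Xi_xU_x$ and $\tilde J_x=W_x^*J_xW$ are functions of
$\tilde Y$, as are all quantities in Lemma 5. Define
\[
Z_x=\sum_{(j,l)\in\mathcal P}(O_x)_{jl}\,\tilde\Xi_xe_je_l^*\tilde J_x,
\qquad
\langle\|Z_x\|^2\rangle=\|\Xi_x\|^2\|J_x\|^2
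\sum_{\mathcal P}\mathsf a_j\mathsf b_l\langle|O_{jl}|^2\rangle .
\]
By Lemma 5(b) and (c), $\sum_{\mathcal P}\mathsf a_j\mathsf b_l\to1$; in
case (i) only (b) is needed. In both cases $(1-|z|^2)/(1-\rho^2)\to1$. Call
$x\ne o$ \emph{regular} if (\ref{ov}) holds, $\|\Xi_x\|\|J_x\|\le2n$, and
$|\langle\|Z_x\|^2\rangle/n-1|\le2\eta$. By Lemmas 5 and 6, the expected
fraction of regular sites tends to one. Put
$D_1=N^{-1/2}\sum_{x\ \rm regular}Z_x$. The orthogonality of the entries of
the $O_x$ gives
\begin{equation}
\E\|D-D_1\|^2=\E\|D\|^2-\E\|D_1\|^2\le\E\|D\|^2-1+2\eta+o(1).
\label{orth}
\end{equation}

Next we show that $D_1$ is well spread. Given $\tilde Y$, the $Z_x$ are
independent and centred. For distinct regular $x,y$, orthogonality and
(\ref{ov}) give, with a constant depending only on $\theta$,
\[
\big\langle\|Z_x^*Z_y\|^2+\|Z_xZ_y^*\|^2+|\tr Z_x^*Z_y|^2\big\rangle
\le C_\theta\,n^2\Big(\frac{\|\Xi_x^*\Xi_y\|^2}{\|\Xi_x\|^2\|\Xi_y\|^2}
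+\frac{\|J_xJ_y^*\|^2}{\|J_x\|^2\|J_y\|^2}\Big).
\]
The bracket is at most $2$ and tends to zero in probability, by Lemma 5(a).
Conjugation of $O_x$ by independent phases makes $Z_x$ a polynomial of
degree two in those phases. Hypercontractivity and (\ref{ov}) then give
$\langle\|Z_x\|^4\rangle\le C(\epsilon,\delta)n^2$. In a fourth moment of
$D_1$, the terms involving a single site thus contribute at most
$C(\epsilon,\delta)L^{-d}=o(1)$. Expanding $\tr(D_1^*D_1)^2$ and the
conditional variance of $\|D_1\|^2$, we obtain
\begin{equation}
\E\|D_1\|_\op^4=o(1),\qquad\E\big|\|D_1\|^2-1\big|\le2\eta+o(1).
\label{D1}
\end{equation}
The estimates (\ref{orth}) and (\ref{D1}) are uniform in $z_0$, in the
allowed $X'$ and in bounded $\zeta$.

It remains to bound $\E\|D\|^2$. Let $\phi\ge0$ be smooth, compactly
supported, radial and nonincreasing. Given the rows outside $\mathcal R$,
the mean of $\log|\det(Y_{\mathcal R}F)|^2$ is $\log\det F^*F$, plus a
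constant, plus an error that is uniformly $o(1)$ by (\ref{mean}). Taking
Laplacians, the conditional mean of $\sum_i\phi(\sqrt N(\lambda_i-z_0))$ is
\[
\frac1\pi\int\phi\,\|D\|^2d^2\zeta+o(1).
\]
Averaged over $|z_0|\le r$, the function $\phi(\sqrt N(\lambda-z_0))$ is
radial and nonincreasing in $\lambda$. It is therefore a mixture of
indicators of centred discs, and Lemma 4 applies. Averaging over $z_0$ and
over the allowed $X'$, whose probability tends to one, we get
\[
\int\phi\;\E\|D\|^2d^2\zeta\le\int\phi\,d^2\zeta+o(1).
\]

By (\ref{orth}), the averaged integral of $\phi\,\E\|D-D_1\|^2$ is at most
$2\eta\int\phi+o(1)$. Together with (\ref{D1}), this bounds the mean of the
left side of (\ref{crit}) by $C_R\sqrt\eta+o(1)$, with $C_R$ depending only
on $R$. As $\eta$ is arbitrary, (\ref{crit}) holds in probability, jointly
in $z_0$, $X'$ and the rows outside $\mathcal R$. By Lemma 1 the conditional
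law of the rescaled eigenvalues tends to Gin in probability. Averaging over
the matrix at fixed $z_0$ gives $\mathcal D(r)\to0$.\epf

To summarize, Gaussian ensembles with short-range variances in three or
more dimensions can remain arbitrarily close to Ginibre statistics, at most
points of the bulk, however large their volume. The geometry enters through
the intersection estimate (\ref{eit}), and the result should be compared
with the Poisson limit of the long ring in \cite{han}.

The restrictions have identifiable origins. The regularity condition
(\ref{har}) is needed to shift a row to a nearby site, and it excludes
profiles of strictly finite range. Weak coupling, or small $|z|$, keeps the
good sites dense and ensures that the overlaps within the diagonal blocks
account for almost all of the velocity $D$. Removing these two
restrictions, and proving exact Ginibre statistics at fixed $n$, are not
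achieved here.

\end{document}
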